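\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\title{Short Billiard Orbits in a Dented Isosceles Triangle:\\
\textit{Dynamical Fagnano Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagnano's minimal triangle is also a billiard trajectory of period $3$. Nath and Choudhary recently found the minimal triangle of a nonconvex quadrangle with three acute angles. It often passes through the reflex vertex, and is then no longer a billiard trajectory. We ask what replaces it when the quadrangle is an acute isosceles triangle, of apex angle $\alpha$, with a shallow dent in its base. For $\alpha\le\pi/3$, every sufficiently shallow dent leaves a stable periodic trajectory of period $3$ or $20$. The threshold $\pi/3$ is sharp: for larger $\alpha$, shallow symmetric dents force every period to be at least $c(\alpha-\pi/3)^{-1/3}$. This gives an explicit rate in Schwartz's theorem on triangles near the $30$--$60$--$90$ triangle. Nevertheless, for each fixed $\alpha$ outside one explicit sequence, the least period stays bounded as the dent flattens.
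\end{abstract}

\section{Introduction}

A shortest path that is required to touch a line meets it according to the law of reflection. This observation of Heron ties geometric optimization to billiards. Its best known consequence concerns Fagnano's problem of 1775: the shortest triangle inscribed in an acute triangle is a closed path of a billiard ball.

The tie breaks at a reflex corner. A shortest path can rest on such a corner without obeying any law of reflection, so the minimum problem keeps its solution while the billiard table loses its orbit. This paper studies what happens to the billiard when the corner is barely reflex and sits close to the point where Fagnano's orbit used to bounce.

\section{Classical Fagnano Orbit}

A \emph{trajectory} in a polygon obeys the law of reflection at the sides and avoids the vertices. The \emph{period} of a closed trajectory is its number of bounces, and its \emph{itinerary} is the word formed by the sides it hits. It is \emph{stable} if all nearby polygons have a closed trajectory with the same itinerary.

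\begin{theorem}[Fagnano's orbit]\label{fagnano}
The orthic triangle of an acute triangle is a stable trajectory of period $3$.
\end{theorem}

\subsection{Modern Work on Periodic Trajectories}

A recent preprint of Forni \cite{Forni} gives a nonconstructive argument that every polygon has a periodic trajectory. Its statement includes neither stability nor a bound on the period, and both are delicate. Hooper \cite{Hooper} proved that no periodic trajectory of a right triangle is stable. Schwartz proved, with computer assistance, that triangles with angles at most $100^\circ$ have periodic trajectories \cite{SchwartzII}. He also proved that the least period is unbounded in every neighbourhood of the $30$--$60$--$90$ triangle \cite{SchwartzI}. Becker \cite{Becker} gave another approach to this last theorem. We know of no earlier rate for it in terms of the distance to that triangle. Periodic trajectories have also been constructed near isosceles triangles \cite{HS} and near squares \cite{CY}.

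\subsection{From the Minimal Triangle to the Billiard Problem}

Let $ABCD$ have a reflex angle at $C$ and three acute angles. Nath and Choudhary \cite{NC} determined the shortest triangle with vertices on $AB$, $AD$ and $BC\cup CD$. When $\angle ACB$ or $\angle ACD$ is acute, their triangle is a billiard trajectory. Otherwise it has a vertex at $C$.

The second situation occurs when the midpoint of the base of an isosceles triangle is pushed inward. One cannot then simply continue some other orbit of the triangle. Indeed, a periodic trajectory that persisted under all small deformations of the flat quadrangle would fold, along the altitude, to a stable trajectory of a right triangle, contrary to Hooper's theorem. The stable trajectories we seek have to be created by the dent.

\medskip
\textbf{Notation.}
\begin{itemize}
\item $T=\triangle ABD$ has vertices $B=(-1,0)$, $D=(1,0)$, $A=(0,a)$ and apex angle $\alpha<\pi/2$. Thus $a=\cot(\alpha/2)$. We put $H=(0,0)$ and $e=|AD|$.
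\item $C=(s,h)$ is an interior point of $T$, and $Q$ is the quadrangle $ABCD$.
\item $\eps=\angle CBD+\angle CDB$, so that the reflex angle of $Q$ is $\pi+\eps$.
\item Rotations and turning angles are counted counterclockwise.
\end{itemize}

\section{The Dynamical Fagnano Problem}

We pose the following question.
\begin{quote}
Dent the base of an acute isosceles triangle. Does the resulting quadrangle have a periodic trajectory whose period stays bounded as the depth of the dent tends to zero? Can the bound, like Fagnano's $3$, be chosen independently of the triangle?
\end{quote}
In symbols, we fix $\alpha$, let $h\to0$ with $s$ arbitrary, and study the least period in $Q$. We shall see that a common bound for all $\alpha\le\alpha_0$ exists exactly when $\alpha_0\le\pi/3$.

\section{Solution of the Dynamical Fagnano Problem}

\begin{theorem}\label{main}
Let $T$ and $Q$ be as above.

(A) If $\alpha\le\pi/3$, there is $h_0>0$ such that, whenever $h<h_0$, the quadrangle $Q$ has a stable trajectory of period $3$ or $20$.

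(B) If $\alpha>\pi/3$ and $\alpha\ne j\pi/(3j-1)$ for $j=2,3,\dots$, there are $h_0>0$ and $N$ such that, whenever $h<h_0$, the quadrangle $Q$ has a stable trajectory of period at most $N$.

(C) There is an absolute constant $c>0$ with the following property. If $\alpha=\pi/3+t$ with $t>0$, $s=0$ and $0<\eps\le t^2$, then every periodic trajectory of $Q$, and every periodic trajectory of $\triangle ACD$, has period at least $c\,t^{-1/3}$.
\end{theorem}

Here $h_0$ and $N$ depend only on $\alpha$. In (C), the triangle $ACD$ has angles $\pi/6+t/2$ and $\pi/2+\eps/2$, so (C) is a quantitative form of Schwartz's unboundedness theorem. Its proof develops the method of \cite{Becker}, which combines a homology count on a torus with a bending argument.

For $s=0$, periodic trajectories of $Q$ can also be obtained by lifting those of \cite{SchwartzII} from $\triangle ACD$. Stability in the triangle does not, however, guarantee that a lift survives when $C$ leaves the altitude. Our trajectories repeat unstable words many times, as do those of \cite{HS}. The idea is that the dent pushes a ball away from every orbit through $H$, so that the ball can oscillate between two families of such orbits, or between one family and the base.

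We need four facts and two lemmas.

\medskip
For a word $w=i_1\cdots i_{2k}$ in the sides of a polygon, put $g_w=\rho_{i_1}\circ\cdots\circ\rho_{i_{2k}}$, where $\rho_i$ is the reflection in side $i$. Let $\nu_i$ be the number of occurrences of $i$ in odd places minus the number in even places. We call $w$ \emph{balanced} if all $\nu_i$ vanish. The first fact is the standard unfolding principle; see \cite{VGS} or \cite[\S2]{HS}.

\medskip
\textbf{Fact 1:} A ball that moves along a line $\lambda$ and then makes the bounces $w$ continues along $g_w^{-1}\lambda$. The rotation angle of $g_w$ is $2\sum\nu_i\theta_i$, where $\theta_i$ is the inclination of side $i$. If $w$ is the itinerary of a closed trajectory, then $g_w$ is a translation. If moreover $w$ is balanced, the trajectory is stable.

\medskip
\textbf{Fact 2:} If $|s|\ge ah$, then $Q$ has a stable trajectory of period $3$.

\begin{proof}
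We use the auxiliary triangle of \cite{NC}. By symmetry assume $s\ge ah$. Then
\[
(A-C)\cdot(B-C)=s-ah+s^2+h^2>0,
\]
so $\angle ACB$ is acute. Let the line $BC$ meet $AD$ at $W$. Since $\angle AWB<\angle ACB$, the triangle $ABW\subset Q$ is acute. The foot of its altitude from $A$ lies strictly between $B$ and $C$. Its orthic triangle is therefore a trajectory of $Q$, and is stable by Theorem~\ref{fagnano}.
\end{proof}

For $0<y<a$, let $\gamma_y$ be the trajectory of $T$ that leaves $(0,y)$ horizontally to the right. We call an interval $(y_0,y_1)$ a \emph{beam} if
\begin{itemize}
\item the trajectory from its midpoint has odd period and hits $H$ exactly once per period, and
\item the other $\gamma_y$, $y_0<y<y_1$, hit the same sides of $T$ in the same order and never hit $H$.
\end{itemize}
An odd period unfolds to a glide reflection. Hence $\gamma_y$ becomes $\gamma_{y_0+y_1-y}$ after one period of the middle trajectory, and closes after two. We call these two periods a \emph{lap}. We write the itinerary of a lap in the sides of $Q$, recording $BH$ as $BC$ and $HD$ as $CD$. This word is constant on each half of the beam. The lower half has \emph{sign} $\sigma=1$ and \emph{edge} $y_0$. The upper half has sign $\sigma=-1$ and edge $y_1$.

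\medskip
\textbf{Fact 3:} Fagnano's orbit is the middle trajectory of the beam $(0,2\sin\alpha)$ if $\alpha\le\pi/3$, and of the beam $(e|\cos(3\alpha/2)|,a)$ if $\alpha>\pi/3$.

\begin{proof}
Reflect $T$ in $AD$, obtaining $\triangle ADB_1$, and then in $DB_1$, obtaining $\triangle A_1DB_1$. The segments $DB_1$ and $DA_1$ have inclinations $\alpha$ and $(3\alpha-\pi)/2$. So $B_1$ has height $2\sin\alpha$, and $A_1$ has height $-e\cos(3\alpha/2)=2\sin\alpha-a$. The horizontal line at height $y$ crosses $AD$, $DB_1$ and $B_1A_1$ when
\[
\max(0,\,2\sin\alpha-a)<y<\min(a,\,2\sin\alpha).
\]
This is the stated interval. Only its middle line $y=\sin\alpha$, which is the unfolded orthic triangle, meets the midpoint of $DB_1$.
\end{proof}

\textbf{Fact 4:} Let $(P_i)_{i\in\Z}$ be a polygonal line whose directed sides make acute angles with an oriented line $\lambda$. Suppose that the signed distances $y_i$ from $\lambda$, positive on the left, are nonzero and have period $n$. Let $\omega_i$ be the sign of $y_i$, and $\tau_i$ the turning angle at $P_i$. Then $\omega_i\tau_i\le0$ for some $i$. If $\eta\ge0$ and $\omega_i\tau_i\ge-\eta$ for all $i$, then $|\tau_i|\le2n\eta$ for all $i$.

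\begin{proof}
For the first claim take $|y_i|$ maximal. For the second, let $u_i$ be the angle from $\lambda$ to $P_iP_{i+1}$, so that $\tau_i=u_i-u_{i-1}$. Suppose $u_i>n\eta$. If $y_{i+1}>0$, induction gives $u_{i+k}\ge u_i-k\eta>0$ and $y_{i+k+1}>0$ for $0\le k\le n$. Then $y$ increases over a whole period, which is absurd. If $y_{i+1}<0$, then $y_i<0$ and the same induction runs backward. Thus $u_i\le n\eta$, and symmetrically $u_i\ge-n\eta$.
\end{proof}

The first lemma describes how the dent deflects a ball near the edge of a beam. In it we let $h\to0$ with $|s|<ah$. Then $\eps\sim2h$, and both $\angle CBD$ and $\angle CDB$ equal $\eps/2+O(\eps^2)$.

\begin{lemma}\label{lap}
Fix a half of a beam, with sign $\sigma$, edge $z<a$, lap word $w$ and lap length $\ell$. Fix $0<r<1-z/a$, so that $\ell>2r$. Write $[p,q]$ for the line $y=z+\eps(p+qx)$, oriented to the right. The following hold uniformly for bounded $p,q$.

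(i) The word $w$ has $\nu_{AB}=\nu_{AD}=0$ and $\nu_{BC}=-\nu_{CD}=\sigma$.

(ii) In $Q$ we have $g_w^{-1}[p,q]=[\,p+\ell(q-\sigma)+o(1),\ q-2\sigma+o(1)\,]$.

(iii) There is $K$, independent of $p,q$, with the following property. If $\sigma(p+qx)\ge K$ for $r\le x\le\ell-r$ and $h$ is small, then the ball in $Q$ starting along $[p,q]$ at $x=r$ makes the bounces $w$ and then reaches $x=-r$ along $g_w^{-1}[p,q]$.
\end{lemma}

\begin{proof}
(i) The word $w$ consists of two words of the same odd length, which agree except at the place $k$ where the middle trajectory hits $H$. All other letters therefore cancel in the counts $\nu_i$. A trajectory of the lower half starts on the right of the middle one and changes side at every bounce. If $k$ is odd, it arrives at the base on the right of the descending middle trajectory, and hits $BH$. If $k$ is even, it hits $HD$. In the second half of the lap, both the parity and the letter are switched. This gives (i) for $\sigma=1$. For the upper half the two letters are exchanged.

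(ii) By (i) and Fact 1, $g_w$ is a rotation through $2\sigma\eps$. On bounded sets it differs by $O(\eps)$ from the translation by $(\ell,0)$. Let $\mu$ be the reflection in $AH$. Since $\gamma_y$ run backward is $\mu\gamma_y$, the word $w$ read backward is its own mirror image. For $s=0$ this gives $\mu g_w\mu=g_w^{-1}$, so the centre of $g_w$ lies on the line $AH$. The chord from $(0,z)$ to its image then has inclination $\sigma\eps$, whence
\[
g_w(0,z)=\bigl(\ell+O(\eps),\ z+\sigma\ell\eps+O(\eps^2)\bigr).
\]
The same formula holds for $|s|<ah$, because the lines $BC$ and $CD$ move only by $O(\eps^2)$. The line $[p,q]$ passes at height $\eps(p+q\ell-\sigma\ell)+O(\eps^2)$ above this point, and (ii) follows.

(iii) Take $\sigma=1$, the other case being symmetric. For small $\delta$, unfold the trajectories $\gamma_y$, $z<y<z+\delta$, between $x=r$ and $x=\ell-r$. They run through one chain of copies of $\triangle ABH$ and $\triangle AHD$. Each common side of two consecutive copies crosses the rectangle $(r,\ell-r)\times(z,z+\delta)$ from top to bottom. Its upper endpoint is above the level $z$. Its lower endpoint is either below that level, or on it with $r\le x\le\ell-r$.

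Rebuild the chain from copies of $\triangle ABC$ and $\triangle ACD$. Every vertex moves by $O(\eps)$, with a constant independent of $p,q$. Hence, for large $K$ and small $h$, the line $[p,q]$ still passes between the endpoints of every common side. The initial and final positions of the ball lie in the first and last triangles. This is clear if $z>0$, and for $z=0$ it follows from (ii) once $K>\ell+1$. So the line runs through the whole chain, and folds to the required trajectory.
\end{proof}

The second lemma supplies beams in a useful position. For irrational angles, the structure of perpendicular trajectories behind it is due to Troubetzkoy \cite[Theorems 1 and 2]{Troubetzkoy}. We give a short proof by the Gauss--Bonnet formula, which also covers the rational angles we need.

\begin{lemma}\label{beams}
For $\alpha$ as in Theorem~\ref{main}(B), either some beam has lower edge $0$, or the lower edge of one beam is the upper edge of another.
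\end{lemma}

\begin{proof}
Fix $n\ge1$ and take copies $\Delta_0,\dots,\Delta_{2n}$ of $\triangle AHD$. Glue $\Delta_{2i}$ to $\Delta_{2i+1}$ along the hypotenuse, and $\Delta_{2i-1}$ to $\Delta_{2i}$ along both legs. The result is a flat disc with $n$ interior cone points of angle $\pi$, all copies of $H$. Its boundary consists of the legs of $\Delta_0$ and the hypotenuse of $\Delta_{2n}$, and contains $A$ and $D$. Parallel transport around a cone point preserves unoriented directions. So the direction perpendicular to the leg $AH$ of $\Delta_0$ extends to a parallel line field on the disc. Its leaves starting on this leg project to the trajectories $\gamma_y$, folded into $\triangle AHD$.

Only finitely many leaves end at $A$, at $D$ or at a cone point. Between their starting points, the leaves travel together in strips. A strip covers each point at most twice, so by finiteness of area it reaches the boundary. It cannot end on $HD$, which is itself a leaf. It therefore either \emph{returns} to $AH$ or \emph{escapes} to the free hypotenuse. Leaves close to one that ends at a cone point go around that point and return.

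Remove from $AH$ the starting points of the leaves that end at $A$ or $D$. Each remaining component is then either returning or escaping.

A returning leaf and a segment of $AH$ bound a disc with two right angles. By Gauss--Bonnet this disc contains exactly one cone point. Its double cover branched at that point is a rectangle. Thus all leaves from the segment stay in the disc, and precisely the middle one meets the cone point. By continuity this middle leaf is the same throughout a component, and the return map reflects the component onto itself. In $T$, the middle trajectory hits $H$ and then retraces its mirror image, so it closes after an odd number of bounces. Hence every returning component is a beam.

Two escaping leaves and two boundary segments enclose a disc with angles $\pi/2,\pi/2,\psi,\pi-\psi$. By Gauss--Bonnet it contains no cone point, so it is a trapezoid filled with escaping leaves. There is consequently at most one escaping component. Its length is at most the width of the free hypotenuse across the leaves, which is $e|\cos((2n+1)\alpha/2)|$.

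Suppose the lemma fails. The top component is the beam of Fact 3. The next component must be escaping. It must also be the last, since otherwise the last would be a beam with edge $0$. Therefore
\[
|\cos(3\alpha/2)|\le|\cos((2n+1)\alpha/2)|\qquad\text{for all }n\ge1.
\]
This also holds for $n=0$, and hence for all integers $n$. So the set
\[
\{(2n+1)\alpha/2-\pi/2+k\pi:\ n,k\in\Z\}
\]
omits $0$, and its least positive element is $(3\alpha-\pi)/2$. It follows that $\alpha=j\pi/m$ with $j,m$ coprime. The set is then a coset of $(\pi/m)\Z$, symmetric about $0$, so its least positive element is $\pi/(2m)$. This gives $m=3j-1$, which was excluded.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
We start with (A) and (B). By Fact 2 we may assume $|s|<ah$. We use the notation of Lemma~\ref{lap} and omit the terms $o(1)$.

It suffices to exhibit a ball which starts along some $[p,q]$, makes the bounces of a fixed balanced word $w^*$, and comes back along $[p,q]$, with all the required inequalities strict. Indeed, $g_{w^*}$ is then exactly a translation. In each case below its vector tends to $(\ell^*,0)$, where $\ell^*>0$ is the total length of the laps. Since $g_{w^*}^{-1}$ changes $p$ by $o(1)$, this vector has slope $\eps q'$ with $q'=q+o(1)$. The ball starting along $[p,q']$ makes the same bounces and closes exactly. It is stable by Fact 1.

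When $z=0$, the sides $BC$ and $CD$ lie on $[\frac12,\frac12]$ and $[\frac12,-\frac12]$, and they meet at $x=o(1)$. A glancing bounce on them acts by
\begin{equation}\label{glance}
BC:\ [p,q]\mapsto[1-p,\,1-q],\qquad CD:\ [p,q]\mapsto[1-p,\,-1-q].
\end{equation}
If $w$ is the lap word of a lower half, Lemma~\ref{lap}(i) shows that
\begin{equation}\label{word}
w^m\,(CD)\,w^{m-1}\,(BC)
\end{equation}
is balanced, since $\nu_{BC}=m-(m-1)-1=0$ and $\nu_{CD}=-m+1+(m-1)=0$.

\medskip\noindent
\textbf{Case 1.} Suppose $\alpha\le\pi/3$.

Use the lower half of the beam of Fact 3, with $z=0$ and $r=2/3$. Its word is
\[
w=(AD)(CD)(AB)(AD)(BC)(AB).
\]
The lower endpoints in the proof of Lemma~\ref{lap}(iii) are $D$, $A_1=\rho_{AD}\rho_{CD}(A)$ and $g_w(B)$. If $\alpha<\pi/3$, then $A_1$ stays a fixed distance below the level $0$. If $\alpha=\pi/3$, then $\ell=6$ and $A_1=(3,2\eps)+O(\eps^2)$. A lap from $[p,q]$ to $[p',q']$ is therefore performed provided that
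\[
p+q>0,\qquad p'-q'>0,\qquad\text{and, if }\alpha=\pi/3,\quad p+3q>2.
\]
All three laps in the cycle
\[
[1,2]\xrightarrow{\,w\,}[1+\ell,0]\xrightarrow{\,w\,}[1,-2]\xrightarrow{CD}[0,1]\xrightarrow{\,w\,}[0,-1]\xrightarrow{BC}[1,2]
\]
satisfy these conditions. The glancing bounces occur at $x=1/3$ on $CD$ and at $x=-1/3$ on $BC$. The first three lines have $p>1/2$, so they pass above $C$. The itinerary is \eqref{word} with $m=2$, which has $20$ letters. This proves (A).

\medskip
For (B) we need longer series of laps. By Lemma~\ref{lap}(ii), $k$ laps take $[p,\sigma n]$ to
\[
[p_k,q_k]=[\,p+\sigma\ell k(n-k),\ \sigma(n-2k)\,].
\]
In particular, $n$ laps take it to $[p,-\sigma n]$. For $0\le k<n$ and $r\le x\le\ell-r$, putting $u=k+x/\ell$, we have
\begin{equation}\label{clear}
\sigma(p_k+q_kx)=\sigma p+\ell u(n-u)+x^2/\ell\ \ge\ \sigma p+r(n-1).
\end{equation}
All $n$ laps are thus performed if $\sigma p+r(n-1)>K$. Lemma~\ref{beams} leaves two cases.

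\medskip\noindent
\textbf{Case 2.} Suppose two beams meet at a height $z\in(0,a)$.

Let $w_+$ and $w_-$ be the lap words just above and just below $z$. Their signs are $1$ and $-1$, so $w_+^mw_-^m$ is balanced. Fix $m$ so that $r(m-1)$ exceeds both constants $K$. By \eqref{clear}, the ball performs the cycle
\[
[0,m]\xrightarrow{\,w_+^m\,}[0,-m]\xrightarrow{\,w_-^m\,}[0,m].
\]
Between laps it crosses $|x|\le r$ freely, since near height $z$ this region contains no side of $Q$.

\medskip\noindent
\textbf{Case 3.} Suppose a beam has lower edge $0$.

Let $w$ be the word of its lower half, and put $p=\frac12+\frac r2(m-\frac12)$. By \eqref{glance} we have the cycle
\[
[p,m]\xrightarrow{w^m}[p,-m]\xrightarrow{CD}[1-p,m-1]\xrightarrow{w^{m-1}}[1-p,1-m]\xrightarrow{BC}[p,m].
\]
The glancing bounces occur at $x=r/2$ and $x=-r/2$, and the lines $[p,\pm m]$ pass above $C$. Both $p+r(m-1)$ and $1-p+r(m-2)$ tend to infinity with $m$. So by \eqref{clear} all the laps are performed for a fixed large $m$.

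Between two laps of the same series, the height of the ball over $|x|\le r$ is at least $\eps(1-p+\ell(m-2)-mr)$. As $\ell>2r$, this exceeds $\eps$ for large $m$, and the ball clears the dent. The itinerary is \eqref{word}. This completes the proof of (B).

\medskip
We turn to (C). Let $\Delta(t,\eps)$ be the triangle $ACD$, rescaled so that $|AD|=1$. Folding along $AC$ turns a closed trajectory of $Q$ into one of this triangle, with at most twice as many bounces. After doubling the period if necessary, suppose that $\Delta(t,\eps)$ has a closed trajectory whose itinerary has even length $L$, where $L^3t\le c_0$. We obtain a contradiction when $c_0$ is a sufficiently small absolute constant. All implied constants below are absolute.

By Fact 1,
\[
\pm\nu_{AD}(\pi/3+t)\pm\nu_{CD}(\pi+\eps)\in2\pi\Z.
\]
The small number $\pm\nu_{AD}t\pm\nu_{CD}\eps$ is thus a multiple of $\pi/3$, and so vanishes. Since $0<L\eps<t$, we get $\nu_{AD}=0$ and then $\nu_{CD}=0$. The three counts add up to zero, so the itinerary is balanced.

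\emph{Transfer to a tiling.} Tile the plane by reflections of $\Delta(0,0)$, and colour the tiles alternately black and white. The copies of $A$, called $A$-points, form a lattice $\Lambda$. The $C$-points form $\frac12\Lambda\setminus\Lambda$, and the $D$-points lie in $\frac13\Lambda$. Half-turns about $A$-points and $C$-points preserve the tiling, its labels and its colours.

Unfold the trajectory to a straight line $\lambda$, and map each unfolded triangle affinely onto the corresponding tile. This gives a curve $\gamma$ avoiding the vertices. As the itinerary is balanced, $\gamma$ is periodic under a translation $V\in\Lambda$, with $|V|=O(L)$. Each reflection contributes an angular error $O(t)$, so the direction of $\gamma$ varies by $O(Lt)$. Hence $V\ne0$, and $\gamma$ is a graph over the direction $V$, with slope $O(Lt)$, inside a strip of width $O(L^2t)$.

Let $v$ be the primitive vector of $\Lambda$ in the direction $V$. Let $\varphi$ be the linear function, positive on the left of $v$, with $\varphi(v)=0$ and $\varphi(\Lambda)=\Z$. All vertices lie on the lines $\varphi\in\frac16\Z$, which are at least a constant times $1/L$ apart. Since $L^3t$ is small, $\gamma$ meets at most one of these lines.

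\emph{Counting crossings.} Orient every copy of $AC$ from $A$ to $C$. The black tile lies on the same side of each of them. So, with a suitable sign convention, $\nu_{AC}$ is the algebraic intersection number of one period of $\gamma$ with these edges. Six of them leave each $A$-point, and two enter each $C$-point. Moving a curve leftward across an $A$-, $C$- or $D$-point therefore changes its count by $6$, $-2$ or $0$ respectively.

Let $k(z)$ be the count, per period $v$, of a line $\varphi=z$ avoiding the vertices. A line $\varphi\in\Z$ carries one $A$-point and one $C$-point per period. A line $\varphi\in\frac12+\Z$ carries two $C$-points per period and no other vertex. Thus $k$ jumps by $4$ at the integers, by $-4$ at the half-integers, and nowhere else. The half-turn about the origin gives $k(-z)=-k(z)$. Consequently $k=2$ on $(0,\frac12)$ and $k=-2$ on $(-\frac12,0)$, and $k$ has period $1$.

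The count of $\gamma$ is zero, so $\gamma$ meets a line $\Gamma$ on which $\varphi\in\frac12\Z$. If $\varphi\in\Z$ on $\Gamma$, then
\begin{equation}\label{both}
\text{there are $A$-points of $\Gamma$ on both sides of $\gamma$.}
\end{equation}
Otherwise the average count per period $v$ would be at least $2$ or at most $-2$, whatever the sides of the $C$-points.

\emph{Unfolding along $\Gamma$.} Give every tile the shape $\Delta(t,\eps)$. The total angle at a vertex then exceeds $2\pi$ by
\[
6t\ \text{ at $A$-points},\qquad 2\eps\ \text{ at $C$-points},\qquad -3t-3\eps\ \text{ at $D$-points}.
\]
Choose a sign $\omega(P)$ for each vertex $P$ on $\Gamma$. Follow $\Gamma$, with small detours that leave $P$ on the left if $\omega(P)=+$ and on the right if $\omega(P)=-$. Unfolding along this path gives each $P$ a position $P^*$ in the plane. Changing $\omega(P)$ from $+$ to $-$ rotates everything after $P$ about $P^*$, through minus the excess at $P$. Along a stretch of length $O(L)$, the points $P^*$ are, up to an isometry, within $O(L^2t)$ of the points $P$. They move by $O(L^2\eps)$ when $\eps$ is replaced by $0$.

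The curve $\gamma$ determines one such choice of signs. For this choice, $P^*$ lies on the side $\omega(P)$ of $\lambda$. Indeed, close to $P$ the curve $\gamma$ crosses an edge issuing from $P$ at an angle of at least $\pi/4$ to $\Gamma$, and $\lambda$ crosses the corresponding edge in the same sense.

\medskip\noindent
\textbf{Case 4.} Suppose $\varphi\in\frac12+\Z$ on $\Gamma$.

The vertices on $\Gamma$ are $C$-points $C_i$. The turning angle of the polygonal line $(C_i^*)$ at $C_i^*$ has two possible values, according to $\omega(C_i)$. They differ by $2\eps$, and the half-turn about $C_i$ shows that they are opposite. So the turning angle is $\omega(C_i)\eps$ for every $i$, contrary to the first claim of Fact 4.

\medskip\noindent
\textbf{Case 5.} Suppose $\varphi\in\Z$ on $\Gamma$.

Let $A_i$ be the successive $A$-points on $\Gamma$, and $\tau_i$ the turning angle of the polygonal line $(A_i^*)$ at $A_i^*$. Let $\tau_i^0$ be the same angle with $\eps$ replaced by $0$, so that $\tau_i=\tau_i^0+O(L^2\eps)$. Between $A_i$ and $A_{i+1}$ there are $d$ $D$-points, where either $d=0$, or $d=2$ and they trisect the segment. The angle $\tau_i^0$ depends only on the signs of $A_i$ and of the $2d$ neighbouring $D$-points, because the $C$-points have no excess when $\eps=0$.

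If all signs are equal, the polygonal line is an orbit of one isometry, and $\tau_i^0$ is its rotation angle. The values for all signs $+$ and all signs $-$ differ by the total excess $(6-3d)t$ of a period. They are opposite, by the half-turn about $A_i$. Hence with all signs $+$ we have $\tau_i^0=3t$ if $d=0$, and $\tau_i^0=0$ if $d=2$.

Let $d=2$ and $\omega(A_i)=+$. Changing the sign of a $D$-point between $A_i$ and $A_{i+1}$ from $+$ to $-$ rotates $A_{i+1}^*$ counterclockwise through $3t$. The centre is close to a point of trisection of $A_i^*A_{i+1}^*$, so $\tau_i^0$ increases by at least $t/2$. The same change between $A_{i-1}$ and $A_i$ amounts to rotating $A_{i-1}^*$ clockwise through $3t$, and again increases $\tau_i^0$ by at least $t/2$. The case $\omega(A_i)=-$ is symmetric.

We conclude that always $\omega(A_i)\tau_i^0\ge0$. Moreover $|\tau_i^0|\ge t/2$, unless $d=2$ and all four neighbouring $D$-points have the sign of $A_i$. By \eqref{both}, two consecutive $A$-points have opposite signs, so $|\tau_i^0|\ge t/2$ for some $i$.

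On the other hand, Fact 4 applies to $(A_i^*)$ with $\eta=O(L^2\eps)$ and $n=O(L)$. It gives
\[
|\tau_i^0|=O(L^3\eps)=O(L^3t^2)=O(c_0t)\qquad\text{for every }i.
\]
For small $c_0$ this is a contradiction, and (C) is proved.
\end{proof}

Parts (A) and (C) show that the equilateral triangle is exactly where a common bound stops. A sufficiently shallow dent in it leaves an orbit with at most $20$ bounces. If the apex angle is first opened by $t$, all sufficiently shallow symmetric dents require at least $c\,t^{-1/3}$ bounces.

\begin{remark}
We do not know whether (B) holds at the excluded angles $2\pi/5$, $3\pi/8$, $4\pi/11,\dots$, which enter only through Lemma~\ref{beams}. We do not claim that the exponent $1/3$ in (C) is optimal. The corresponding problem for a scalene acute triangle, dented at the foot of an altitude, is not treated here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Becker} A.~C. Becker, \emph{On the local theory of billiards in polygons}, arXiv:1405.1150.

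\bibitem{CY} H.~Chang and Y.~Yang, \emph{Billiards in near rectangles}, arXiv:1610.09579.

\bibitem{Forni} G.~Forni, \emph{Existence of a periodic orbit for billiards in polygons}, arXiv:2606.10102.

\bibitem{VGS} G.~Galperin, A.~Stepin and Ya.~Vorobets, \emph{Periodic billiard trajectories in polygons: generating mechanisms}, Russian Math. Surveys 47 (1992), 5--80.

\bibitem{Hooper} W.~P. Hooper, \emph{Periodic billiard paths in right triangles are unstable}, Geom. Dedicata 125 (2007), 39--46.

\bibitem{HS} W.~P. Hooper and R.~E. Schwartz, \emph{Billiards in nearly isosceles triangles}, J. Mod. Dyn. 3 (2009), 159--231; corrected version, arXiv:0807.3498.

\bibitem{NC} T.~Nath and M.~Choudhary, \emph{Minimal perimeter triangle in nonconvex quadrangle: generalized Fagnano problem}, arXiv:2601.11552.

\bibitem{SchwartzI} R.~E. Schwartz, \emph{Obtuse triangular billiards I: near the $(2,3,6)$ triangle}, Experiment. Math. 15 (2006), 161--182.

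\bibitem{SchwartzII} R.~E. Schwartz, \emph{Obtuse triangular billiards II: one hundred degrees worth of periodic trajectories}, Experiment. Math. 18 (2009), 137--171.

\bibitem{Troubetzkoy} S.~Troubetzkoy, \emph{Periodic billiard orbits in right triangles}, Ann. Inst. Fourier 55 (2005), 29--46; arXiv:math/0405280.

\end{thebibliography}

\end{document}
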